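\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cyl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\Dt}{\Delta}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Loss Functions without Spurious Minimizers]
{Loss Functions of Optimal Degree Order without Spurious Minimizers
for Random Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A loss function for a finite set $S\subseteq\re^n$ is a function whose set
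of global minimizers is $S$. We ask what degree a polynomial loss function
needs if it has no other local minimizers. Let $n\ge2$, and let $S$ consist of
$k$ independent points from a nondegenerate Gaussian distribution, or from the
uniform distribution on a ball or a cube. With probability at least
$1-k^{-1/4}$, we construct a sum-of-squares loss function for $S$ without
spurious minimizers, in the original $n$ variables. Its degree is at most an
absolute constant times the least degree of a nonzero polynomial vanishing
on $S$. For fixed $n$, the optimal degree thus has order $k^{1/n}$.
For an arbitrary finite set whose diameter is at most $\Dt$ times its minimum
distance, we obtain degree $O(n\Dt)$. This order is sharp in the worst case
for $\Dt\ge20$. The main tool is a real-rooted polynomial of low degree that
vanishes on $S$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the degree of polynomial loss functions.
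Let $S=\{u_1,\ldots,u_k\}$ be a nonempty finite subset of $\re^n$, with
$n\ge 2$. Following Nie and Zhong \cite{NZ}, we call $f$ a \emph{loss function}
for $S$ if $S$ is the set of global minimizers of $f$. Any other local
minimizer is called \emph{spurious}. One would like $f$ to have low degree and
to have no spurious minimizers. Can both be achieved at once?

The first requirement is well understood. Denote
\begin{equation}\label{eq:d}
d(n,k)\coloneqq\min\Big\{d:\ \binom{n+d}{n}>k\Big\}.
\end{equation}
For generic $S$, this is the least degree of a nonzero polynomial vanishing
on $S$. So every polynomial loss function has degree at least $d(n,k)$.
For fixed $n$, the number $d(n,k)$ has order $k^{1/n}$.
The sum-of-squares (SOS) loss function that is built from generating
polynomials in \cite{NZ} has degree at most $2d(n,k)+2$.
An example in the same paper shows that it can have spurious minimizers.
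The product $\prod_i\|x-u_i\|^2$ can also have them, already in $\re^3$
\cite{BCD}.

The second requirement can be met if the degree or the number of variables is
allowed to grow like $k$. Nie and Zhong give a quartic loss function without
spurious minimizers for the vertices of a simplex. For $k>n+1$ they lift $S$
to a simplex in $\re^{k-1}$. The absence of spurious minimizers is then proved
in the $k-1$ lifted variables, but not in the original ones.
Sontag \cite{Sontag} shows that every finite set is the set of local minimizers
of a polynomial with no other critical points.
His idea of moving the points onto a line also gives a loss function.
Write $x=(t,y)\in\re\times\re^{n-1}$ and $u_i=(t_i,y_i)$, in coordinates for
which the $t_i$ are distinct. If $p$ is the Lagrange interpolant with
$p(t_i)=y_i$, then
\[
(t-t_1)^2\cdots(t-t_k)^2+\|y-p(t)\|^2
\]
is a loss function without spurious minimizers. Its degree is $2k$.
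In the plane, this leaves a gap between the orders $\sqrt k$ and $k$.
We refer to \cite{Las} for a different study of polynomials without spurious
minimizers, and to \cite{LSJR} for the role of saddle points in gradient methods.

\subsection*{Contributions}

We show that, for random sets, removing all spurious minimizers costs only a
constant factor in the degree. For the standard distributions, the constant
depends neither on the dimension nor on the cardinality. Our loss functions are
coercive SOS polynomials in the original variables. Their Hessians are positive
definite on $S$ and have a negative eigenvalue at every other critical point.
We call such loss functions \emph{benign}. The main results, all for $n\ge2$,
are as follows.

\begin{itemize}
\item Let $S$ consist of $k$ independent points from a nondegenerate Gaussian
distribution, or from the uniform distribution on a ball or a cube.
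With probability at least $1-k^{-1/4}$, it has a benign loss function of degree
at most $C\,d(n,k)$, where $C$ is an absolute constant.
Almost surely, no polynomial loss function has degree below $d(n,k)$.
More generally, the degree $C\rho\,d(n,k)$ suffices for independent points
whose densities satisfy the bound \eqref{eq:density} with parameter $\rho$.
See Theorem~\ref{thm:random}.

\item Every finite set whose diameter is at most $\Dt$ times its minimum
distance has a benign loss function of degree $O(n\Dt)$.
For $\Dt\ge20$, this is optimal in the worst case, up to an absolute constant.
See Theorem~\ref{thm:sep}.
\end{itemize}

The proofs use polynomials whose roots in $t$ are real and simple for every $y$.
The zero set of such a polynomial is a stack of disjoint graphs.
We show that a stack through $S$, together with interpolation on $S$, gives a
benign loss function of comparable degree.
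For well separated points, a stack is obtained by perturbing a Chebyshev
polynomial. Random points are not well separated: in fixed dimension, their
minimum distance is typically of order $k^{-2/n}$, not $k^{-1/n}$.
Two facts overcome this without a logarithmic loss.
First, two stacks can be merged into one, and their orders only add.
Second, apart from a few points, a random set splits into separated subsets
whose reciprocal separations sum to $O(k^{1/n})$.

Three classical devices are used: Nuij's splitting of multiple roots
\cite{Nuij}, interpolation by localized kernels at separated nodes
(see, e.g., \cite{KP}), and the counting of trees in a subcritical random
geometric graph (see, e.g., \cite{Pen}).
Our results concern degrees only. We do not estimate the coefficients or the
basins of attraction, and we do not optimize the constants.

Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:rr} studies real-rooted polynomials that vanish on a finite set,
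and Section~\ref{sec:loss} turns them into loss functions.
Separated sets are treated in Section~\ref{sec:sep} and random sets in
Section~\ref{sec:rand}.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
Throughout, $n\ge2$ and $x=(t,y)\in\re\times\re^{n-1}$.
The coordinates of a point $u$ are written $(t_u,y_u)$.
The Euclidean norm is $\|\cdot\|$, the unit sphere of $\re^n$ is $\Sp$,
and the volume of the unit ball of $\re^n$ is $\omega_n$.
A variable used as a subscript of a function denotes a partial derivative.
A space of functions \emph{interpolates} on a finite set $X$ if its members take
arbitrarily prescribed values on $X$.
A set is \emph{$\dt$-separated} if distinct points have distance at least $\dt$.
We use the standard bounds
\begin{equation}\label{eq:binom}
(1+r/m)^m\le\binom{m+r}{m}\le e^m(1+r/m)^m \qquad(m\ge1,\ r\ge0).
\end{equation}

\begin{defi}
An SOS polynomial $f$ is a \emph{benign loss function} for $S$ if
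\begin{itemize}
\item[(i)] its real zero set is $S$, and $f(x)\to\infty$ as $\|x\|\to\infty$;
\item[(ii)] $\nabla^2f$ is positive definite at each point of $S$;
\item[(iii)] $\nabla^2f$ has a negative eigenvalue at each critical point
outside $S$.
\end{itemize}
\end{defi}

A benign loss function has no spurious minimizers.
The notion is invariant under invertible affine changes of variables.

We call $S$ \emph{generic} if, for every subset $X\subseteq S$ and every $r$,
evaluation on $X$ has maximal rank, both for the polynomials of degree at most
$r$ in $x$ and for those in $y$.
The tuples $(u_1,\ldots,u_k)$ that violate this lie in countably many proper
algebraic subsets, so they form a null set.
If $S$ is generic, its points have distinct $y$-coordinates.
Moreover, every polynomial loss function $f$ for it satisfies
\begin{equation}\label{eq:lower}
\deg f\ge d(n,k),
\end{equation}
because $f-\min f$ is a nonzero polynomial vanishing on $S$.

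\subsection*{Polynomials on a cylinder}
To control the behavior at infinity, we compactify the variable $y$. Let
\[
w\coloneqq1+\|y\|^2,\qquad
z=\pi(y)\coloneqq\Big(\frac{2y}{w},\,1-\frac2w\Big)\in\Sp .
\]
The map $(t,y)\mapsto(t,\pi(y))$ identifies $\re^n$ with a dense open subset of
the cylinder $\cyl\coloneqq\re\times\Sp$.
The poles $z_n=-1$ and $z_n=1$ correspond to $y=0$ and $y=\infty$.
We write $\dist$ for the Euclidean distance of $\re^{n+1}$ restricted to $\cyl$.
The affine functions of $z$ are exactly the linear combinations of $1/w$,
$\|y\|^2/w$ and the entries of $y/w$.

Let $\A_N$ be the space of functions on $\cyl$ that are given by polynomials of
degree at most $N$ in $t$ and degree at most $N$ in $z$.
It is finite dimensional, and $\A_N\cdot\A_{N'}\subseteq\A_{N+N'}$.
If $p\in\A_N$, then $w^Np$ is a polynomial in $x$ of degree at most $3N$.
If $p$ is a polynomial in $x$ of degree at most $N$, then $p/w^N\in\A_N$.

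The functions in the next lemma play the role of the generating polynomials
in \cite{NZ}.

\begin{lem}\label{lem:gen}
Suppose $\A_{N-1}$ interpolates on a finite set $X\subseteq\cyl$.
Choose $\ell_u\in\A_{N-1}$ equal to one at $u$ and zero on $X\setminus\{u\}$.
Then the functions
\begin{equation}\label{eq:gen}
1-\sum_{u\in X}\ell_u,\qquad
\ell_u\cdot\big(\xi-\xi(u)\big)\quad
\big(u\in X,\ \xi\in\{t,z_1,\ldots,z_n\}\big)
\end{equation}
belong to $\A_N$, and their common zero set in $\cyl$ is $X$.
The sum of their squares has positive definite Hessian at each point of $X$.
\end{lem}
\begin{proof}
All these functions vanish on $X$. At a common zero, some $\ell_u$ is nonzero,
so the point equals $u$. The sum of squares is at least
$\ell_u^2\dist(\cdot,u)^2$, which gives the last claim.
\end{proof}

\section{Real-rooted polynomials for finite sets}\label{sec:rr}

In this section, we attach to each finite set a number that will bound the
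degree of its loss function.

We say that $h\in\A_N$ is \emph{strictly real-rooted of order $N$} if, for every
$z\in\Sp$, the polynomial $h(\cdot,z)$ has degree $N$ and has $N$ distinct real
roots. Since $\Sp$ is compact, such functions form an open subset of $\A_N$.

\begin{defi}\label{def:nu}
For a nonempty finite set $X\subseteq\cyl$, let $\nu(X)$ be the least $N\ge1$
such that
\begin{itemize}
\item[(a)] $\A_{N-1}$ interpolates on $X$;
\item[(b)] some strictly real-rooted $h$ of order $N$ vanishes on $X$.
\end{itemize}
We set $\nu(\emptyset)=0$.
\end{defi}

A single point has $\nu=1$. The following subadditivity is the main property
of $\nu$. It shows in particular that $\nu$ is always finite.

\begin{prop}\label{prop:sub}
For disjoint finite sets $X,Y\subseteq\cyl$, we have
\[
\nu(X\cup Y)\le\nu(X)+\nu(Y).
\]
\end{prop}
\begin{proof}
We may assume that $N=\nu(X)$ and $N'=\nu(Y)$ are positive and finite.
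Let $h$ and $h'$ be as in (b) for $X$ and $Y$.
Let $\ell_u\in\A_{N-1}$ ($u\in X$) and $\ell'_u\in\A_{N'-1}$ ($u\in Y$)
be as in Lemma~\ref{lem:gen}.
A generic linear combination of the functions \eqref{eq:gen} gives $p\in\A_N$
that vanishes on $X$ and has no zero in $Y$.
Likewise, some $p'\in\A_{N'}$ vanishes on $Y$ and has no zero in $X$.
The products $\ell_up'$ and $\ell'_up$ show that $\A_{N+N'-1}$ interpolates
on $X\cup Y$.

After adding small multiples of $p$ and $p'$, we may assume that $h$ has no zero
in $Y$ and $h'$ has no zero in $X$. For $c\in\re^{X\cup Y}$ and $\eps\in\re$, let
\[
H_{c,\eps}\coloneqq(1+\eps\,\partial_t)
\Big[\Big(h+\sum_{u\in X}c_u\ell_u\Big)
\Big(h'+\sum_{u\in Y}c_u\ell'_u\Big)\Big]\in\A_{N+N'} .
\]
The vector of values of $H_{c,\eps}$ on $X\cup Y$ is zero at $(c,\eps)=(0,0)$.
Its Jacobian in $c$ at this point is diagonal, with the nonzero entries $h'(u)$
for $u\in X$ and $h(u)$ for $u\in Y$.
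By the implicit function theorem, there is $c(\eps)$, tending to zero with
$\eps$, such that $H_{c(\eps),\eps}$ vanishes on $X\cup Y$.

Take $\eps>0$ so small that both factors in the bracket are strictly real-rooted.
We finish with the argument of Nuij \cite{Nuij}.
Fix $z$, and let $F(t)$ be the product of the two factors.
It has degree $N+N'$, and its roots are real and at most double.
Suppose $m$ of them are distinct.
Then $F+\eps F_t$ vanishes at the $N+N'-m$ double roots.
Also, $F_t/F$ takes the value $-1/\eps$ between any two consecutive distinct
roots, and to the left of the smallest one. This gives $m$ further roots of
$F+\eps F_t$. Hence $H_{c(\eps),\eps}$ is strictly real-rooted of order $N+N'$.
\end{proof}

\begin{lem}\label{lem:basic}
Let $X\subseteq\re^n$ be finite.
\begin{itemize}
\item[(i)] If $\Gamma(t,y)=(\alpha t+t_0,\lambda y+y_0)$ with $\alpha,\lambda>0$,
then $\nu(\Gamma X)=\nu(X)$.
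\item[(ii)] If the polynomials of degree at most $r$ in $y$ interpolate on $X$,
then $\nu(X)\le r+1$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The map $\Gamma$ extends continuously to $\cyl$.
The function $\kappa=w(\lambda y+y_0)/w(y)$ is affine in $z$ and positive on
$\Sp$. Each $\kappa\cdot(z_i\circ\Gamma)$ is also affine in $z$.
So $p\mapsto\kappa^N\cdot(p\circ\Gamma)$ maps $\A_N$ into itself, for every $N$.
These maps carry (a) and (b) for $\Gamma X$ to (a) and (b) for $X$.
The same applies to $\Gamma^{-1}$.

(ii) The functions $p(y)/w^r$ with $\deg p\le r$ lie in $\A_r$ and interpolate
on $X$. Choose one of them, say $\tau$, with $\tau(u)=t_u$ for all $u\in X$.
Choose distinct numbers $c_1,\ldots,c_r>\max_{\Sp}\tau$.
Then $(t-\tau)(t-c_1)\cdots(t-c_r)$ is strictly real-rooted of order $r+1$ and
vanishes on $X$.
\end{proof}

\section{Loss functions without spurious minimizers}\label{sec:loss}

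In this section, we construct a benign loss function of degree at most
$12\nu(S)+2$. We assume that some point of $S\subseteq\re^n$ shares its
$y$-coordinate with no other point of $S$.
By Lemma~\ref{lem:basic}(i), we may translate this point to the origin.
Then $S'\coloneqq S\setminus\{0\}$ does not meet the axis $y=0$.

Let $N=\nu(S)$ and let $h$ be as in Definition~\ref{def:nu}(b).
Let $q$ be the sum of the squares of the functions \eqref{eq:gen} for $X=S'$.
Consider the univariate polynomial
\[
P(s)\coloneqq s^2(9s^2-20s+12),\qquad P'(s)=12s(3s-2)(s-1).
\]
It is SOS, its only real zero is $0$, and $P(1)=1$. For $M>0$, define
\begin{equation}\label{eq:phi}
\boxed{\
\phi\coloneqq P(Mh)+Mq\,(Mh-1)^2,\qquad
b\coloneqq\|y\|^2w^{4N},\qquad g\coloneqq b\,\phi .\ }
\end{equation}
The function $\phi$ is a sum of squares of members of $\A_{2N}$.
Its zero set in $\cyl$ is $S'$.
So $g$ is an SOS polynomial in $x$, whose zero set is the union of $S'$ and the
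axis. Its Hessian is positive definite on $S'$, since $\phi\ge Mq/4$ near $S'$.

The idea is as follows. For large $M$, the set $\{Mh=1\}$ consists of $N$ graphs.
They are valleys of $\phi$ of constant height one.
The other minimum of $P$, at $s=0$, is destroyed by the term with $q$, except
very near $S'$. The factor $b$ tilts the valleys toward the axis.
A last perturbation will tilt the axis toward the origin.

The coefficient of $t^{4N}$ in $h^4$ is positive on $\Sp$.
So there are $R>0$ and an open neighborhood $\mathcal U$ of $h^4$ in $\A_{4N}$
such that
\begin{equation}\label{eq:far}
p>0\quad\text{and}\quad t\,p_t>0\qquad
\text{for all $p\in\mathcal U$, $|t|\ge R$ and $z\in\Sp$.}
\end{equation}
Note that $\phi/(9M^4)\to h^4$ in $\A_{4N}$ as $M\to\infty$.

\begin{prop}\label{prop:g}
If $M$ is large enough, then $g_{tt}<0$ at every critical point of $g$ at which
$g>0$.
\end{prop}
\begin{proof}
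At such a point, $y\ne0$, $\phi>0$, $\phi_t=0$ and $g_{tt}=b\,\phi_{tt}$.
We must show that $\phi_{tt}<0$.
The function $h$ is proper on $\cyl$ and its roots in $t$ are simple.
So we can fix $c>0$ such that $h_t\neq0$ on the compact set
$\mathcal T\coloneqq\{|h|\le c\}\subseteq\cyl$.
In this proof, $C$ denotes constants that may depend on $h$ and $q$, but not on
$M$ or on the critical point.

\smallskip\noindent
\emph{Case I: the point is outside $\mathcal T$.}
By \eqref{eq:far}, for large $M$ it lies in the compact set
$\{|t|\le R,\ |h|\ge c\}\subseteq\cyl$.
Let $r_1,\ldots,r_N$ be the roots of $h(\cdot,z)$.
At a point of this set where $h_t=0$, we have
\[
\frac{h_{tt}}{h}=(\log|h|)_{tt}=-\sum_{j=1}^N\frac1{(t-r_j)^2}<0 .
\]
So no point of the set satisfies both $(h^4)_t=0$ and $(h^4)_{tt}\ge0$.
By compactness, the same holds for $\phi/(9M^4)$ when $M$ is large.

\smallskip\noindent
\emph{Case II: the point is in $\mathcal T$.}
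We use $(s,y)$ as local coordinates, where $s=Mh$.
With $Q\coloneqq Mq$, we have $\phi=P(s)+Q\,(s-1)^2$.
The equations for a critical point of $g$ are
\begin{gather}
\phi_s=(s-1)E=0,\qquad E\coloneqq12s(3s-2)+2Q+(s-1)Q_s,\label{eq:s}\\
M(s-1)^2\,\nabla_yq=-\phi\,\nabla\log b .\label{eq:y}
\end{gather}
Here $\nabla_y$ is taken with $h$ fixed.
At a critical point, $\phi_{tt}$ has the sign of $\phi_{ss}$.
The vector field $h_t^{-1}\partial_t=M\partial_s$ is smooth on $\mathcal T$ and
does not depend on $M$. Also, $q$ is a sum of squares of smooth functions. Hence
\begin{equation}\label{eq:Qs}
|Q_s|\le C\sqrt q=C\sqrt{Q/M},\qquad |Q_{ss}|\le C/M .
\end{equation}

Since $\nabla\log b\ne0$ for $y\neq0$, equation \eqref{eq:y} excludes $s=1$.
So $E=0$. By \eqref{eq:Qs}, $|(s-1)Q_s|\le Q+C(s-1)^2/M$, and therefore
\[
12s(3s-2)+Q\le C(s-1)^2/M .
\]
For $|s|\ge3/4$ we have $12s(3s-2)\ge4(s-1)^2$, and for all $s$ we have
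$12s(3s-2)\ge-4$. Thus, for large $M$,
\[
|s|\le3/4,\qquad Q\le5 .
\]

In particular, $q\le5/M$. So for large $M$ the point lies in a prescribed small
neighborhood of some $u\in S'$. There $\nabla\log b$ is bounded.
In the coordinates $(h,y)$, the function $q$ has a nondegenerate minimum with
value zero at $(0,y_u)$. Hence, in a small enough neighborhood,
\[
q\le C\big(h^2+\|y-y_u\|^2\big),\qquad
\|y-y_u\|\le C\big(\|\nabla_yq\|+|h|\big).
\]
By \eqref{eq:y}, $\|\nabla_yq\|\le C\phi/M\le C(|s|+Q)/M$.
Since $h=s/M$ and $Q\le5$, we get
\[
Q=Mq\le C(s^2+Q^2)/M\le C(s^2+Q)/M .
\]
For large $M$ this gives $Q\le Cs^2/M$, and then $|Q_s|\le C|s|/M$ by
\eqref{eq:Qs}. If $s=0$, then $Q=0$ and $\phi=0$, which is excluded.
Dividing the equation $E=0$ by $s$, we obtain $s=2/3+O(1/M)$. Finally,
\[
\phi_{ss}=(s-1)\big(72s-24+3Q_s+(s-1)Q_{ss}\big)=-8+O(1/M),
\]
which is negative for large $M$.
\end{proof}

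Fix $M$ as in Proposition~\ref{prop:g}, and so large that
$\phi/(9M^4)\in\mathcal U$.
Choose $p\in\A_{N-1}$ such that $\|y\|^2w^Np=1$ on $S'$. For $\eps>0$, let
\begin{equation}\label{eq:f}
\boxed{\ f\coloneqq g+\eps\,t^2\big(1-\|y\|^2w^Np\big)^2 .\ }
\end{equation}

\begin{theorem}\label{thm:loss}
Let $S\subseteq\re^n$ be a finite set in which some point shares its
$y$-coordinate with no other point. Then $S$ has a benign loss function of degree
at most $12\nu(S)+2$. With that point as the origin, it is given by \eqref{eq:f}
for small $\eps>0$.
\end{theorem}
\begin{proof}
The polynomial $f$ is SOS. The added term vanishes on $S'$ and equals $\eps t^2$
on the axis. So the zero set of $f$ is $S$. Expanding the square gives
\[
f=b\,\psi+\eps t^2,\qquad \psi\coloneqq\phi+\eps\chi,\qquad
\chi\coloneqq t^2\big(\|y\|^2w^{-2N}p^2-2w^{-3N}p\big).
\]
Since $1/w$ and $\|y\|^2/w$ are affine in $z$, we have $\chi\in\A_{4N}$.
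Hence $\deg f\le12N+2$. We examine three regions.

First, let $|t|\ge R$. For small $\eps$ we have $\psi/(9M^4)\in\mathcal U$.
By \eqref{eq:far}, $tf_t>0$, so this region has no critical points.
Also, $\psi$ is bounded below there by its positive minimum on $\{|t|=R\}$.

Second, let $|t|\le R$ and let $y$ be near $0$ or $\infty$.
The vector field $V\coloneqq y^T\nabla_y$, now with $t$ fixed, satisfies
\[
Vz_i=-z_nz_i\quad(i<n),\qquad Vz_n=1-z_n^2 .
\]
So it extends smoothly to $\cyl$ and vanishes over both poles.
Over the poles, $\phi$ is positive.
Hence there are $r\in(0,1)$ and $c_1>0$ such that, for all small $\eps$,
\[
\psi-|V\psi|\ge c_1\qquad\text{whenever } |t|\le R,\ \|y\|\notin(r,1/r).
\]
Since $Vb\ge2b$, we get $Vf\ge b\,(2\psi+V\psi)>0$ at the points of this region
with $y\ne0$. On the axis, $f_t=2\eps t$. So the origin is the only critical point
in this region. There $f=\eps t^2+\psi(0)\|y\|^2+O(\|x\|^3)$, and the Hessian is
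positive definite.

Third, consider the compact set $\Omega\coloneqq\{|t|\le R,\ r\le\|y\|\le1/r\}$.
As $\eps\to0$, we have $f\to g$ in $C^2$ on compact sets.
Choose small open balls around the points of $S'$ on whose closures $\nabla^2g$ is
positive definite. For small $\eps$, the same is true of $\nabla^2f$, so the center
is the only critical point of $f$ in each ball.
By Proposition~\ref{prop:g}, no point of $\Omega$ outside these balls satisfies
both $\nabla g=0$ and $g_{tt}\ge0$.
By compactness, the same holds for $f$ when $\eps$ is small.

Thus $f_{tt}<0$ at every critical point outside $S$.
Outside $\Omega$, the function $\psi$ has a positive lower bound $c_2$.
So $f\ge c_2\|y\|^2+\eps t^2$ there, and $f$ is coercive.
\end{proof}

\begin{example}
Let $S$ be a nonempty subset of $\{0,1,\ldots,m\}^n$, and let $N=mn+1$.
The polynomials of degree at most $N-1$ interpolate on $S$.
The polynomial $t(t-1)\cdots(t-N+1)$ is strictly real-rooted and vanishes on $S$.
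Both facts survive a generic shear $(t,y)\mapsto(t,y+tv)$, which makes the
$y$-coordinates distinct. So $S$ has a benign loss function of degree at most
$12mn+14$.
\end{example}

\section{Separated sets}\label{sec:sep}

In this section, we bound $\nu$ for separated subsets of
$K\coloneqq[-1,1]\times\Sp$. Separation in $K$ refers to the distance $\dist$.

\begin{prop}\label{prop:sep}
If $X\subseteq K$ is $\dt$-separated and $0<\dt\le1$, then $\nu(X)\le262\,n/\dt$.
\end{prop}
\begin{proof}
Let $m$ be the least odd integer with $m\ge64/\dt$. The formula
\[
D(4\sin\theta)=\frac{\sin m\theta}{m\sin\theta}
\]
defines an even polynomial $D$ of degree $m-1$.
It satisfies $D(0)=1$ and $|D(r)|\le\min\{1,4/(mr)\}$ for $0<r\le4$.
For $u\in X$, let
\[
\beta_u\coloneqq D\big(\dist(\cdot,u)\big)^{n+2}\in\A_L,\qquad
L\coloneqq(m-1)(n+2)\le130\,n/\dt .
\]

Fix $v\in[-2,2]\times\Sp$. All points of $X$ are within distance $4$ of $v$,
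and at most one is at distance less than $\dt/2$.
For $j\ge0$, consider the points $u\in X$ with
$2^{j-1}\dt\le\dist(u,v)<2^j\dt$.
By comparing volumes of balls in $\re^{n+1}$, their number is at most
$2^{(j+2)(n+1)}$. Each of them has $|\beta_u(v)|\le2^{-(j+3)(n+2)}$. Therefore
\begin{equation}\label{eq:tail}
\sum_{u\in X,\ \dist(u,v)\ge\dt/2}|\beta_u(v)|
\le\sum_{j\ge0}2^{-j-n-4}\le\frac1{32}.
\end{equation}
So the matrix $(\beta_u(v))_{v,u\in X}$ has unit diagonal, and its off-diagonal
absolute row sums are at most $1/32$.
Its inverse has norm at most $32/31$ on $\ell^\infty$.
Using \eqref{eq:tail} again, we see that any data $(c_u)_{u\in X}$ are
interpolated by some $p\in\A_L$ with
\begin{equation}\label{eq:interp}
|p|\le\frac{33}{31}\max_u|c_u|\qquad\text{on }[-2,2]\times\Sp .
\end{equation}

Let $T_N$ be the Chebyshev polynomial, so that $T_N(\cos\theta)=\cos N\theta$.
For $u\in X$, write $t_u/2=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$.
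At least one of $(L+1)\theta$ and $(L+2)\theta$ has distance at least $\pi/6$
from $\pi\mathbb Z$. So $X$ is a disjoint union $X_{L+1}\cup X_{L+2}$, where
$|T_N(t/2)|\le\sqrt3/2$ on $X_N$.

Let $N\in\{L+1,L+2\}$. Since $\frac{33}{31}\cdot\frac{\sqrt3}2<1$,
by \eqref{eq:interp} there is $p\in\A_L$ that equals $T_N(t/2)$ on $X_N$ and
satisfies $|p|<1$ on $[-2,2]\times\Sp$.
Then $h\coloneqq T_N(t/2)-p$ vanishes on $X_N$.
For every $z$, it has degree $N$ in $t$, and its sign at $t=2\cos(j\pi/N)$ is
$(-1)^j$ for $j=0,\ldots,N$. So $h$ is strictly real-rooted of order $N$, and
$\nu(X_N)\le N$. By Proposition~\ref{prop:sub}, $\nu(X)\le2L+3\le262\,n/\dt$.
\end{proof}

For a finite set $S\subseteq\re^n$, let $\Dt(S)$ be its diameter divided by the
minimum distance between distinct points. For a single point, let $\Dt(S)=1$.

\begin{theorem}\label{thm:sep}
Let $n\ge2$.
\begin{itemize}
\item[(i)] Every nonempty finite set $S\subseteq\re^n$ has a benign loss function
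of degree at most $3200\,n\,\Dt(S)$. More generally, $\Dt(S)$ may be replaced by
$\sum_j\Dt(S_j)$, for any partition of $S$ into nonempty sets $S_j$.
\item[(ii)] For every $\Dt\ge20$, there is a finite set $S\subseteq\re^n$ with
$\Dt(S)\le\Dt$ whose polynomial loss functions all have degree at least
$n\Dt/25$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Rotate $S$ so that its points have distinct $y$-coordinates.
A translation and a dilation carry $S_j$ to a $1/\Dt(S_j)$-separated subset of
the unit ball. For $\|y\|,\|y'\|\le1$, we have
\[
\|\pi(y)-\pi(y')\|=\frac{2\|y-y'\|}{\sqrt{w(y)w(y')}}\ge\|y-y'\| .
\]
So the image is also $1/\Dt(S_j)$-separated in $K$.
By Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:sep},
$\nu(S_j)\le262\,n\,\Dt(S_j)$.
Now apply Proposition~\ref{prop:sub} and Theorem~\ref{thm:loss}.

(ii) A maximal $2$-separated subset of a ball of radius $\Dt/2$ has
$k\ge(\Dt/4)^n$ points. A small perturbation gives a generic set $S$ with
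$\Dt(S)\le\Dt$. By \eqref{eq:binom},
$d(n,k)>n\big(\Dt/(4e)-1\big)\ge n\Dt/25$. The claim follows from
\eqref{eq:lower}.
\end{proof}

\section{Random sets}\label{sec:rand}

In this section, we split a random set into separated subsets and prove the main
theorem.

\subsection{Splitting into separated sets}

Let $\mu$ be the product of the uniform probability measures on $[-1,1]$ and
$\Sp$. A cap of angular radius $\alpha\le\pi/2$ has normalized measure at most
$\sin^{n-1}\alpha$. Hence
\begin{equation}\label{eq:ball}
\mu\{v\in K:\ \dist(u,v)<\dt\}\le\dt^n\qquad(u\in K,\ 0<\dt\le1).
\end{equation}
Independence is lost when points are selected by looking at their neighbors.
We use a weaker property that survives the selection.

\begin{defi}
Let $a>0$. A random finite set $X\subseteq K$ is \emph{$a$-sparse} if
\[
\E\sum_{\substack{v_1,\ldots,v_r\in X\\ \text{distinct}}}G(v_1,\ldots,v_r)
\le a^{nr}\int_{K^r}G\,d\mu^{\otimes r}
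\]
for all $r\ge1$ and all measurable functions $G\ge0$.
\end{defi}

In particular, an $a$-sparse set has $\E|X|\le a^n$.

\begin{lem}\label{lem:split}
Let $X$ be $a$-sparse with $a\ge1$. Then $X$ is a disjoint union of random sets
$X_0,X_1,X_2,\ldots$, where $X_0$ is $1/(18a)$-separated and $X_l$ is
$9^{-l}a$-sparse for each $l\ge1$.
\end{lem}
\begin{proof}
Let $\dt=1/(18a)$. Join two points of $X$ if their distance is less than $\dt$.
In each connected component of this graph, number the points $0,1,2,\ldots$ in
lexicographic order. Let $X_l$ be the set of points with number $l$.
Distinct points of $X_l$ lie in distinct components.
In particular, $X_0$ is $\dt$-separated.

Let $l\ge1$, and let $v_1,\ldots,v_r\in X_l$ be distinct.
The component of $v_i$ has at least $l+1$ points, so it contains a tree with $l$
edges rooted at $v_i$. These $r$ trees are disjoint.
There are at most $4^l$ shapes of rooted trees with $l$ edges.
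Fix the $r$ shapes. Consider the function of $r(l+1)$ points that equals $G$ at the
roots, multiplied by the indicator that all edges are shorter than $\dt$.
Integrating out one leaf at a time and using \eqref{eq:ball}, we see that its
integral is at most $\dt^{nlr}\int G\,d\mu^{\otimes r}$.
We apply the sparsity of $X$ to this function and sum over the shapes. This gives
\[
\E\sum_{\substack{v_1,\ldots,v_r\in X_l\\ \text{distinct}}}G(v_1,\ldots,v_r)
\le\Big(a^n\big(4a^n\dt^n\big)^l\Big)^r\int G\,d\mu^{\otimes r}.
\]
Since $n\ge2$, we have $4a^n\dt^n\le(2a\dt)^n=9^{-n}$.
\end{proof}

\begin{prop}\label{prop:sparse}
Every $a$-sparse set $X$ has a random subset $Y$ such that
\[
\nu(X\setminus Y)\le5400\,na\quad\text{always},\qquad \E|Y|\le\sqrt a .
\]
\end{prop}
\begin{proof}
Start from $X$, with the parameter $a$.
Whenever a set has parameter $a'\ge1$, split it by Lemma~\ref{lem:split}.
Put the separated part aside, and give the other parts the parameters $9^{-l}a'$,
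$l\ge1$. Sets with parameter less than one are not split. Let $Y$ be their union.
All parameters are deterministic, and only finitely many splittings occur.

Since $\sum_{l\ge1}9^{-l}=1/8$, the parameters of all the sets that occur sum to at
most $8a/7$. By Propositions~\ref{prop:sub} and \ref{prop:sep},
\[
\nu(X\setminus Y)\le262\,n\cdot18\cdot\frac{8a}{7}\le5400\,na .
\]
Since $\sum_{l\ge1}3^{-l}<1$, a splitting does not increase the sum of the square
roots of the current parameters. So this sum is at most $\sqrt a$ at the end.
A final set with parameter $a'<1$ has expected size at most
$(a')^n\le\sqrt{a'}$. Hence $\E|Y|\le\sqrt a$.
\end{proof}

\subsection{Loss functions for random sets}

Let $u_1,\ldots,u_k$ be independent random points of $\re^n$, with densities
$p_1,\ldots,p_k$. They need not be identically distributed.
We assume that, after a fixed invertible affine change of variables,
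\begin{equation}\label{eq:density}
\frac1k\sum_{i=1}^kp_i(x)\le\frac{\rho^n}{\omega_n}\,\big(1+\|x\|^2\big)^{-2n}
\qquad(x\in\re^n).
\end{equation}

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property.
Let $n\ge2$, $k\ge1$ and $\rho\ge1$. Let $S=\{u_1,\ldots,u_k\}$ consist of
independent random points that satisfy \eqref{eq:density}.
\begin{itemize}
\item[(i)] Almost surely, every polynomial loss function for $S$ has degree at
least $d(n,k)$.
\item[(ii)] With probability at least $1-k^{-1/4}$, the set $S$ has a benign loss
function of degree at most $C\rho\,d(n,k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Almost surely $S$ is generic, so (i) is \eqref{eq:lower}.
Let $d=d(n,k)\ge1$. By Theorem~\ref{thm:loss}, it suffices to bound $\nu(S)$ by an
absolute constant times $\rho d$.

If $d<n$, then $\binom{n+d}{d+1}\ge\binom{n+d}{d}>k$.
So the polynomials of degree at most $d+1$ in $y$ interpolate on $S$.
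Lemma~\ref{lem:basic}(ii) gives $\nu(S)\le d+2\le3d$.

Suppose $d\ge n$. By \eqref{eq:binom}, $k<(2ed/n)^n$, that is,
\begin{equation}\label{eq:nk}
nk^{1/n}<2ed .
\end{equation}
Let $S_0$ be the part of $S$ with $|t|\le1$. For $j\ge1$, let $S_j$ be the part with
$2^{j-1}<|t|\le2^j$. Let $X^{(j)}\subseteq K$ be the image of $S_j$ under
$t\mapsto2^{-j}t$. In the $j$th region,
\[
(1+\|x\|^2)^{-2n}\le(1+t^2)^{-n}w^{1-n}\le4^{-n(j-1)}w^{1-n}.
\]
In the coordinates $(t,y)$, the measure $\mu$ has density
$2^{n-2}w^{1-n}/(n\omega_n)$.
So, after restriction and rescaling, the density of $\sum_ip_i(x)\,dx$ with
respect to $\mu$ is at most
\[
k\rho^n\cdot4n\,2^n\cdot2^{j}4^{-nj}\le a_j^n,\qquad
a_j\coloneqq6\rho\,k^{1/n}\,2^{-j}.
\]
Here we used $4n\le3^n$. By independence, the expected sum of a function $G\ge0$
over $r$-tuples of distinct points of $S$ is at most its integral against the
$r$-fold product of $\sum_ip_i(x)\,dx$. Hence $X^{(j)}$ is $a_j$-sparse.

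Apply Proposition~\ref{prop:sparse} to each $X^{(j)}$.
Let $Y\subseteq S$ be the union of the preimages of the exceptional subsets.
By Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:sub},
\[
\nu(S\setminus Y)\le5400\,n\sum_{j\ge0}a_j=64800\,\rho\,nk^{1/n}.
\]
Moreover, $\E|Y|\le\sum_j\sqrt{a_j}\le9\rho\,k^{1/4}$.
By Markov's inequality, $|Y|\le9\rho\,k^{1/2}$ with probability at least
$1-k^{-1/4}$. Assume this holds and $Y\ne\emptyset$.
Let $r=\lfloor(n-1)|Y|^{1/(n-1)}\rfloor$.
By \eqref{eq:binom}, $\binom{n-1+r}{n-1}\ge|Y|$.
Since $S$ is generic, Lemma~\ref{lem:basic}(ii) gives
\[
\nu(Y)\le r+1\le n|Y|^{1/(n-1)}\le9\rho\,nk^{1/n},
\]
where we used $2(n-1)\ge n$. By Proposition~\ref{prop:sub},
$\nu(S)\le64809\,\rho\,nk^{1/n}$. Together with \eqref{eq:nk}, this proves (ii).
\end{proof}

In the following examples, $\rho$ does not depend on $n$ or $k$.
We use the bound $\omega_n\le(2\pi e/n)^{n/2}$.

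\begin{example}
i) Every nondegenerate Gaussian distribution is an affine image of $N(0,I_n/n)$.
The density $p$ of the latter satisfies
\[
\big(\omega_n\,p(x)\big)^{1/n}(1+\|x\|^2)^2
\le\max_{s\ge0}\,(1+s)^2e^{(1-s)/2}=16/e<6 .
\]
So \eqref{eq:density} holds with $\rho=6$.

\noindent
ii) For the uniform distribution on the unit ball, we can take $\rho=4$.
For the uniform distribution on the cube $[-n^{-1/2},n^{-1/2}]^n$, we can take
$\rho=9$. In particular, for $k$ random points of a square, the least degree of a
loss function without spurious minimizers has order $\sqrt k$, with probability
tending to one.

\noindent
iii) Let $v_1,\ldots,v_k$ be arbitrary points of the unit ball, and let
$0<\sigma\le1$. Let $u_i=v_i+\sigma\xi_i$, with independent noise
$\xi_i\sim N(0,I_n/n)$. Since $1+\|x\|^2\le3(1+\|x-v_i\|^2/\sigma^2)$,
part i) shows that \eqref{eq:density} holds with $\rho=54/\sigma$.
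\end{example}

\begin{remark}\label{rem:limit}
Genericity alone does not give $\nu(S)=O(k^{1/n})$.
Fix $n$, and let $\Sigma\subseteq\re^n$ be the hypersurface $t^2+z_n=0$.
The restriction of $\A_N$ to $\Sigma$ has dimension $O(N^{n-1})$.
So there is a set $X\subseteq\Sigma$ of $O(N^{n-1})$ points such that every member
of $\A_N$ vanishing on $X$ vanishes on $\Sigma$.
Suppose that sets with $\nu\le N$ converge to $X$.
After normalization, their real-rooted polynomials have a limit point $h\neq0$ in
$\A_N$. It vanishes on $\Sigma$, so it is divisible by $t^2+z_n$.
By Hurwitz's theorem, each $h(\cdot,z)$ is zero or has only real roots.
So $h=0$ for $z_n>0$, and hence everywhere, which is a contradiction.
Thus $\nu>N$ for all sets near $X$.
This limits our method. It is not a lower bound for loss functions.
\end{remark}

\section{Conclusions}

For $k$ independent Gaussian or uniform points in $\re^n$, $n\ge2$, low degree and
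the absence of spurious minimizers are compatible. With probability at least
$1-k^{-1/4}$, a benign loss function exists whose degree is within an absolute
constant factor of the minimum over all polynomial loss functions.
For sets with $\Dt(S)\le\Dt$, where $\Dt\ge20$, the worst-case degree has order
$n\Dt$. Both results come from a real-rooted polynomial through $S$, whose order is
subadditive under unions.

We leave two questions open. The first is whether the degree $O(k^{1/n})$ suffices
for every generic set in fixed dimension. By Remark~\ref{rem:limit}, this cannot be
decided by bounding $\nu$. The second is whether the optimal order can be attained
with moderate coefficients and large basins of attraction, as clustering
applications would require. The parameters $M$ and $\eps$ in our construction are
chosen by compactness, and the basins of the points of $S'$ may be small.

\end{document}
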